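# Limits of particle-wise nudging with uncorrected weights in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nudged particle filter moves particles to points of higher likelihood and then weights them by the likelihood, with no correction for the move. We ask how far this can reduce the number $N$ of particles needed for one filtering step in dimension $d$. We consider all schemes that move each particle separately, by a rule common to a one-parameter exponential family of predictive distributions. When the log-likelihood is asymptotically normal under the posterior, with a mean that increases smoothly in the parameter, a differential inequality bounds $d^{-1}\log N$ from below for every scheme that is consistent on the family. The bound is sharp in two settings. For independent, identically distributed coordinates with a common bounded log-likelihood, there is a family on which no scheme improves the worst-case exponent of the bootstrap filter. For an isotropic linear-Gaussian model with unit predictive variance, observation precision $\rho$, centred data and a scalar drift in $[-R,R]$, the optimal exponent is $R^2\rho^{2/(1-\rho)}/(2(1+\rho)^2)$. In the Gaussian model, interaction between particles lowers the requirement to $\log N\gg\sqrt d$, and no placement of likelihood-weighted particles does better.

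## 1 Introduction

### 1.1 Background

A particle filter (PF) approximates the conditional law of the state of a state-space model (SSM) by $N$ weighted samples. The bootstrap particle filter (BPF) of Gordon et al. (1993) simulates the samples from the dynamics and weights them by the likelihood. In standard models with $d$ independent observed coordinates, its weights collapse unless $N$ is exponential in $d$ (Bengtsson et al. 2008; Snyder et al. 2008). Snyder et al. (2015) obtain related limits for the optimal proposal. Chatterjee and Diaconis (2018) show that, when the log-weights concentrate, the critical value of $\log N$ in importance sampling is the relative entropy of the target with respect to the proposal.

These results concern proper importance weights, so they leave room for biased algorithms. Indeed, the biased local filters of Rebeschini and van Handel (2015) have dimension-free local errors under weak-interaction assumptions.

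Nudging is another response to collapse. In the equivalent-weights filter (Ades and van Leeuwen 2013), particles are pulled towards the data and the weights account for the move. Akyildiz and Míguez (2020) proposed a simpler method, the nudged particle filter (NuPF). It permits any move that does not decrease the likelihood, and it keeps the bootstrap weight formula. They proved an $O(N^{-1/2})$ error bound when at most $\sqrt N$ particles are moved, and reported stable tracking in high dimension. The constant in their bound is exponential in $d$ for product models, and their proof makes no use of how well the move is chosen. Later theory concerns the evidence of nudged models (González et al. 2024) and time-uniform perturbation bounds for small nudges (Del Moral and Gerber 2026).

This leaves open whether a well-designed move can remove the exponential cost, or at least reduce its exponent. The importance sampling bounds do not decide the question, because the NuPF weights need not be a density ratio between the posterior and the proposal. We know of no earlier lower bound on the exponent that covers arbitrary moves with these weights.

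### 1.2 Contribution

We study *particle-wise* schemes. Each particle is moved without reference to the others, and the same rule must serve a one-parameter exponential family of predictive distributions. The rule may be random, may move any number of particles, and may use unlimited computation.

- First, we bound $d^{-1}\log N$ from below by a differential inequality, under a regularity assumption on the posterior log-likelihood (Theorem 1). The bound applies to schemes that are consistent for bounded test functions. Without shared randomness, it also applies if we only ask, uniformly in the parameter, that the weights do not collapse and that the particles fit the data correctly to first order.

- Second, we show that the bound is sharp. For i.i.d. coordinates with a common bounded log-likelihood, we exhibit a family on which the BPF already has the optimal worst-case exponent (Theorem 2). For an isotropic linear-Gaussian model with a bounded scalar drift, we find the optimal exponent in closed form and construct a scheme that attains it (Theorem 3). It is positive, and strictly smaller than that of the BPF.

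- Finally, we identify the source of the cost. In the Gaussian model, a scheme that can read the mean of the cloud needs only $\log N\gg\sqrt d$, while moving at most $\sqrt N$ particles. This is optimal over all particle locations (Theorem 4).

All the theorems concern one filtering step. Their lower bounds constrain any guarantee for the whole filter. They do not concern point estimates of the state, which can be useful even after the weights collapse.

### 1.3 Organisation

Sections 2 and 3 define the models and the algorithms. Section 4 gives the general lower bounds, Section 5 gives the sharp results, and Section 6 concludes. Proofs are in the appendices.

### 1.4 Notation

We write $(\varphi,\mu)=\int\varphi\,\mathrm d\mu$ and $\|\varphi\|_\infty=\sup|\varphi|$. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1=(1,\dots,1)\in\mathbb R^d$. Relative entropy is $\mathrm{KL}$, the standard normal distribution function is $\Phi$, and $|\Theta|$ is the Lebesgue measure of $\Theta\subset\mathbb R$. Limits are taken as $d\to\infty$, with $N=N_d$. Dependence on $d$ is often suppressed.

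## 2 Background

### 2.1 A family of state space models

We consider the first filtering step of an SSM with a fixed observation $y$, and drop the time index. For each $d$ there is a state space $\mathsf X_d$ and a bounded likelihood $g:\mathsf X_d\to(0,\infty)$. We write $L=\log g$.

The dynamics depend on a real parameter $\theta$, and the predictive measure is
$$
\xi_\theta(\mathrm dx)=e^{\theta S(x)-d\psi(\theta)}\,\xi_0(\mathrm dx),\tag{2.1}
$$
where $\psi:\mathbb R\to\mathbb R$ does not depend on $d$. The optimal filter and its mean log-likelihood are
$$
\pi_\theta(\mathrm dx)=\frac{g(x)\,\xi_\theta(\mathrm dx)}{(g,\xi_\theta)},\qquad m(\theta)=(L,\pi_\theta).
$$

### 2.2 Bootstrap particle filter

At this step the BPF draws $N$ independent particles from $\xi_\theta$ and weights them in proportion to $g$. The expected unnormalised weight of a particle is
$$
(g,\xi_\theta)=\exp\{m(\theta)-\mathrm{KL}(\pi_\theta\|\xi_\theta)\}.\tag{2.2}
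$$
The expected total weight reaches $e^{m(\theta)}$ when $\log N=\mathrm{KL}(\pi_\theta\|\xi_\theta)$. This is the threshold of Chatterjee and Diaconis (2018), and it is our benchmark.

## 3 Particle-wise nudging

### 3.1 General algorithm

**Definition 1.** A *particle-wise scheme* specifies, for each $d$, a number $N$, a random seed $\omega$ and Markov kernels $\alpha_i^\omega(\mathrm dz|x)$, $i=1,\dots,N$, measurable in $(\omega,x)$. The kernel $\alpha_i^\omega(\cdot|x)$ is supported on $\{z:g(z)\ge g(x)\}$. These objects may depend on $g$ and on the family $(\xi_\theta)$, but not on the value of $\theta$. The scheme is *seedless* if $\omega$ is constant.

> **Algorithm 1: particle-wise nudged filter, one step**
>
> 1. Draw $\bar x^{(1)},\dots,\bar x^{(N)}$ independently from $\xi_\theta$, and draw $\omega$ independently of them.
> 2. Draw $\tilde x^{(i)}\sim\alpha_i^\omega(\cdot|\bar x^{(i)})$, conditionally independently.
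> 3. Return $\tilde\pi^N=\sum_iw^{(i)}\delta_{\tilde x^{(i)}}$, where $w^{(i)}=g(\tilde x^{(i)})/\sum_jg(\tilde x^{(j)})$.

This class contains the gradient and random-search moves of Akyildiz and Míguez (2020), with any tuning that is common to the family. It also contains both of their selection rules, in seedless form. Independent selection mixes the move with the identity kernel. For batch selection of $M$ particles, exchangeability lets us take the first $M$ indices without changing the law of $\tilde\pi^N$.

The condition $g(z)\ge g(x)$ is not used in our lower bounds. All our matching constructions satisfy it.

### 3.2 How to measure success

Let
$$
e_d(\theta)=\sup_{\|\varphi\|_\infty\le1}\mathbb E_\theta\big|(\varphi,\tilde\pi^N)-(\varphi,\pi_\theta)\big|.
$$
By Jensen's inequality, a lower bound on $e_d$ also holds after multinomial resampling, and in every $L_p$ norm with $p\ge1$.

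**Definition 2.** Let $\Theta$ be an interval. A scheme is *consistent on $\Theta$* if $e_d(\theta)\to0$ for almost every $\theta\in\Theta$. It is *calibrated on $\Theta$* if, for every $\eta>0$,
$$
\mathbb P_\theta\Big(\max_iw^{(i)}\le\eta,\ \ \tilde\pi^N\big(|L-m(\theta)|>\eta d\big)\le\eta\Big)\to1
$$
uniformly on compact subsets of $\Theta$.

Calibration does not ask for an approximation of the joint posterior. It asks that no particle dominates and that the log-likelihood per coordinate is asymptotically correct.

## 4 Analysis

### 4.1 A lower bound on the number of particles

**Assumption 1.** The interval $\Theta=[\theta_0,\theta_1]$ has positive length. On it, $m(\theta)=b_d+d\,u(\theta)$, where $b_d$ is a constant and $u$ is a nondecreasing $C^1$ function independent of $d$. For each $\theta\in\Theta$, the law of $(L-m(\theta))/\sqrt d$ under $\pi_\theta$ converges weakly to $\mathcal N(0,V(\theta))$, with $0<V(\theta)<\infty$.

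For $c\ge0$, define
$$
H(\theta,c)=\inf_{\lambda>0}\frac{c+\psi(\theta+\lambda)-\psi(\theta)-\lambda\psi'(\theta)}{\lambda}.
$$
This function is nonnegative, is nondecreasing in $c$, and tends to zero as $c\downarrow0$. The choice $\lambda=1$ gives
$$
H(\theta,c)\le c+\Delta(\theta),\qquad \Delta(\theta):=\psi(\theta+1)-\psi(\theta)-\psi'(\theta).\tag{4.1}
$$

**Theorem 1.** *Let Assumption 1 hold. Let $c\in C^1(\Theta)$ satisfy $c(\theta_0)\le0$ and*
$$
c'(\theta)\le u'(\theta)-H(\theta,c(\theta))\quad\text{wherever }c(\theta)>0.\tag{4.2}
$$
*Suppose that a particle-wise scheme is either (a) consistent on $\Theta$, or (b) seedless and calibrated on $\Theta$. Then*
$$
\liminf_{d\to\infty}\frac{\log N}{d}\ge\max_\Theta c.
$$

The proof is in Appendix A.

The theorem limits the constant in any Monte Carlo error bound. Suppose that, for every $d$ and $N$, some particle-wise scheme has error at most $\Gamma_d/\sqrt N$ throughout $\Theta$, with $\Gamma_d\ge1$. Taking $N=\lceil d\,\Gamma_d^2\rceil$ gives a consistent scheme. Hence
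$$
\Gamma_d\ge\exp\{\tfrac d2(\max_\Theta c-o(1))\}.
$$

### 4.2 Subexponentially many particles

With subexponentially many particles, the failure is severe and occurs for most parameters. Let $\hat p=\tilde\pi^N(L<m(\theta))$. The posterior probability that it estimates tends to $1/2$.

**Proposition 1.** *Let Assumption 1 hold, let $d\ge2$ and put $\kappa_d=d^{-1}\log(Nd)$. Every particle-wise scheme satisfies*
$$
\int_\Theta u'(\theta)\,\mathbb E_\theta[\hat p(1-\hat p)]\,\mathrm d\theta
\le16\Big(\kappa_d+\int_\Theta H(\theta,\kappa_d)\,\mathrm d\theta\Big)+\frac{u(\theta_1)-u(\theta_0)}{2d}.
$$
*If also $\log N=o(d)$ and $u'>0$ almost everywhere, then, for every $\varepsilon>0$,*
$$
|\{\theta\in\Theta:e_d(\theta)\le1-\varepsilon\}|\to0.
$$

The proof is in Appendix B. In this regime, for most $\theta$, the filter reports an event of probability about one half as nearly certain or nearly impossible. By a union bound, the last conclusion persists if the best of a fixed finite number of schemes is chosen separately for each $\theta$.

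### 4.3 Nudging as a signalling problem

The following picture is not used in the proofs, but it explains (4.2). In the examples below, one particle reveals $\theta$ to within $O(d^{-1/2})$, so information about the model is plentiful. The difficulty is competition. A particle that happens to resemble a draw from a better-fitting model is moved to a higher likelihood, and it takes the weight from the others. An accurate rule must anticipate this. The particles that carry the weight then come from a tail of $\xi_\theta$, of probability about $e^{-dc(\theta)}$, and the cloud must be large enough to contain them.

This resembles costly signalling (Spence 1973). The particle is the signal, $u$ is the reward and $c$ is the cost. Equality in (4.2), with zero cost at $\theta_0$, is the analogue of the least-cost separating equilibrium of Riley (1979). That analogy suggested the construction in Section 5.2.

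## 5 Sharp results

### 5.1 Product models with a bounded log-likelihood

Let $\nu$ be a probability measure on a standard Borel space $\mathsf E$. Let $\ell:\mathsf E\to\mathbb R$ be bounded, measurable and not $\nu$-almost surely constant. On $\mathsf X_d=\mathsf E^d$, take
$$
L(x)=\sum_{j=1}^d\ell(x_j),\qquad \xi_\theta=\nu_\theta^{\otimes d},\qquad \nu_\theta\propto e^{\theta\ell}\nu.\tag{5.1}
$$
Then $\pi_\theta=\xi_{\theta+1}$, and the bootstrap exponent is $D(\theta)=\mathrm{KL}(\nu_{\theta+1}\|\nu_\theta)$.

For example, let $d$ independent bits be observed through a binary symmetric channel with error probability in $(0,1/2)$, and let $y=\mathbf 1$. A half-line $\theta\le\theta_1$ then corresponds to the Bernoulli priors with success probability in an interval $(0,p_1]$.

**Theorem 2.** *In model (5.1), a particle-wise scheme that is consistent, or seedless and calibrated, on $[\theta_0,\theta_1]$ satisfies*
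$$
\liminf\frac{\log N}{d}\ge\max_{\theta_0\le\theta\le\theta_1}\big\{D(\theta)-e^{-(\theta-\theta_0)}D(\theta_0)\big\}.
$$
*If it has either property on $(-\infty,\theta_1]$, then*
$$
\liminf\frac{\log N}{d}\ge D^\star:=\sup_{\theta\le\theta_1}D(\theta).
$$
*The BPF is consistent and calibrated on $(-\infty,\theta_1]$ whenever $\liminf d^{-1}\log N>D^\star$.*

The proof is in Appendix C. On the half-line, no particle-wise scheme improves on the exponent obtained by not moving at all.

The conclusion also applies to low-dimensional marginals. Suppose that $\nu$ has no atoms. Suppose that the error of a seedless scheme tends to zero uniformly over compact sets of $\theta$ and over all test functions bounded by one that involve at most two coordinates. Then the scheme is calibrated, for two reasons. The function $((L-m(\theta))/d)^2$ is an average of uniformly bounded functions of two coordinates, and its posterior mean is $O(1/d)$. Also, $\max_iw^{(i)}$ is at most the largest weight given to a cell of any finite partition of the first coordinate, and the cells can be chosen with arbitrarily small posterior mass, uniformly on compact sets of $\theta$.

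### 5.2 A linear-Gaussian model with an unspecified drift

Let $\mathsf X_d=\mathbb R^d$, $\rho>0$ and
$$
\xi_\theta=\mathcal N(\theta\mathbf 1,I_d),\qquad g(x)=e^{-\rho\|x-y\|^2/2},\qquad \sum_jy_j=0,\qquad \frac{\|y\|^2}{d}\to B<\infty.\tag{5.2}
$$
Centring $y$ only fixes the origin of $\theta$. Write
$$
k=\frac{\rho}{1+\rho},\qquad q=\frac1{1+\rho},\qquad a=kq,\qquad k_0=\tfrac12\{\log(1+\rho)-k\}>0.
$$
Then $\pi_\theta=\mathcal N(q\theta\mathbf 1+ky,\,qI_d)$ and $m(\theta)=m(0)+d\,u(\theta)$, with $u(\theta)=-a\theta^2/2$. Moreover,
$$
d^{-1}\mathrm{KL}(\pi_\theta\|\xi_\theta)=\tfrac12k^2\big(\theta^2+\|y\|^2/d\big)+k_0.\tag{5.3}
$$

**Theorem 3.** *Consider model (5.2), fix $R>0$ and set*
$$
\kappa^\star=\frac{R^2\rho^{2/(1-\rho)}}{2(1+\rho)^2},
$$
*with the continuous extension $\kappa^\star=R^2/(8e^2)$ at $\rho=1$.*

*(a) A particle-wise scheme that is consistent, or seedless and calibrated, on $[-R,R]$ satisfies $\liminf d^{-1}\log N\ge\kappa^\star$.*

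*(b) If $\liminf d^{-1}\log N>\kappa^\star$, then Algorithm 2, applied to every particle with a sufficiently small fixed $\eta>0$, is consistent and calibrated on $[-R,R]$.*

The proof is in Appendix D. For $\rho=1$ and $y=0$, the worst-case exponent falls from the bootstrap value $R^2/8+k_0$ to $R^2/(8e^2)$, and it can fall no further.

The algorithm uses a continuous odd function $v$, constructed in Appendix D. It vanishes for $|\theta|\ge R$, is smooth on $(-R,0)$, and there satisfies
$$
v\,v'+v=-a\theta,\qquad 0<v<k|\theta|.\tag{5.4}
$$
The map $\theta\mapsto s_\theta:=\theta+v(\theta)$ has derivative $a|\theta|/|v(\theta)|>q$ for $0<|\theta|<R$, and it is the identity for $|\theta|\ge R$. It therefore has an increasing inverse $T$, with $0<T'<1/q$ away from $0,\pm R$. At these three points we set $T'=0$. Let $\bar u(s)=u(T(s))$ for $|s|\le R$, and $\bar u(s)=u(R)$ otherwise. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$.

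> **Algorithm 2: an optimal nudge of a particle $x$**
>
> 1. Compute $s=d^{-1}\sum_jx_j$ and $\sigma^2(s)=q-q^2T'(s)$.
> 2. Independently draw $\bar z\sim\mathcal N(qT(s),\sigma^2(s)/d)$ and $\zeta\sim\mathcal N(0,I_d)$. Set $z=\bar z\mathbf 1+ky+\sqrt q\,\Pi\zeta$.
> 3. If $g(z)\ge g(x)$, move to $z$ with probability $\min\{1,\ e^{m(0)+d\bar u(s)-2\eta d}/g(z)\}$. In all other cases stay at $x$.

The acceptance probability decreases with $g(z)$. It cancels the uncorrected weight that the particle is about to receive.

### 5.3 Nudging with interaction

**Theorem 4.** *Consider model (5.2), with weights $w^{(i)}\propto g(\tilde x^{(i)})$.*

*(a) Fix $\theta$, and let $\tilde x^{(1)},\dots,\tilde x^{(N)}$ have an arbitrary joint law, which may depend on $\theta$. If $e_d(\theta)\to0$, then $\log N/\sqrt d\to\infty$.*

*(b) Suppose that $\log N/\sqrt d\to\infty$ and $\log N=o(d)$. There is a nudging step, not depending on $\theta$, for which $e_d(\theta)\to0$ for every $\theta\in\mathbb R$. It moves at most $\sqrt N$ particles, never decreases a likelihood, and uses the other particles only through one scalar average.*

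The proof is in Appendix E.

If the weights may be discarded, even this cost disappears. The perturbed-observation update $x\mapsto qx+ky+\sqrt a\,\zeta$, with $\zeta\sim\mathcal N(0,I_d)$, maps $\xi_\theta$ exactly to $\pi_\theta$ for every $\theta$ (compare Burgers et al. 1998). With equal weights, its error is at most $N^{-1/2}$ in every dimension.

## 6 Conclusions

In the Gaussian model, the two design choices of the NuPF have different costs. Weighting by the likelihood forces $\log N\gg\sqrt d$, wherever the particles are placed. Moving them separately, by a rule that serves all drifts in $[-R,R]$, raises the threshold to $\kappa^\star d$. In the bounded product models, over a half-line of parameters, the threshold is that of the BPF.

The constructions establish sharpness and are not proposed as practical filters. We have not determined the optimal exponent for a sequence of dependent filtering steps. We have also not determined it in the Gaussian model when a particle-wise move may be offered to only $\sqrt N$ particles, although the lower bounds apply there.

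## Appendix A. Proof of Theorem 1

We begin with two lemmas. The first is a standard consequence of Jensen's inequality; see Boucheron et al. (2013, Chapter 4) for related entropy bounds.

**Lemma 1.** *If $0\le f\le1$ and $F=(f,\xi_\theta)>0$, then*
$$
\big(f\,(S-d\psi'(\theta)),\xi_\theta\big)\le F\,d\,H\big(\theta,-d^{-1}\log F\big).
$$

*Proof.* Let $\mu=f\xi_\theta/F$, so that $\mu\le\xi_\theta/F$. For $\lambda>0$,
$$
\lambda\,(S-d\psi'(\theta),\mu)\le\log\big(e^{\lambda(S-d\psi'(\theta))},\mu\big)\le-\log F+d\{\psi(\theta+\lambda)-\psi(\theta)-\lambda\psi'(\theta)\}.
$$
Divide by $\lambda$ and take the infimum. $\square$

**Lemma 2.** *Let $c$ be as in Theorem 1. Let $C\ge0$ be a $C^1$ function with $C'\ge u'-H(\theta,C)-\varepsilon(\theta)$ on $\{C<c\}$, where $\varepsilon\ge0$ is integrable. Then $c\le C+\int_\Theta\varepsilon$ on $\Theta$.*

*Proof.* On $\{C<c\}$ we have $c>0$, so
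$$
(c-C)'\le H(\theta,C)-H(\theta,c)+\varepsilon\le\varepsilon.
$$
The positive part of $c-C$ vanishes at $\theta_0$. Integrating its derivative gives the claim. $\square$

### A.1 Truncated weights

Fix a value of the seed, so that the nudged particles are independent. For a level $A\in\mathbb R$, put
$$
Y_i=g(\tilde x^{(i)})e^{-A},\qquad Z_i=\frac{Y_i}{1+Y_i},\qquad W=\sum_iY_i,\qquad Z=\sum_iZ_i,\qquad U=\sum_iZ_i^2.
$$
Define
$$
F(\theta,A)=\frac{\mathbb E_\theta Z}{N},\qquad \beta(\theta,A)=1-\frac{\mathbb E_\theta U}{\mathbb E_\theta Z}\in(0,1).
$$
Then $F(\theta,A)=(f_A,\xi_\theta)$, where
$$
f_A(x)=\frac1N\sum_i\int\frac{g(z)}{g(z)+e^A}\,\alpha_i^\omega(\mathrm dz|x)\in(0,1)
$$
does not depend on $\theta$. Since $S$ has all exponential moments, $F$ is $C^1$, and
$$
\partial_A\log F=-\beta,\qquad \partial_\theta F=\big(f_A(S-d\psi'(\theta)),\xi_\theta\big).\tag{A.1}
$$
By Lemma 1, the nonnegative function $C(\theta)=-d^{-1}\log F(\theta,m(\theta))$ satisfies
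$$
C'(\theta)\ge\beta(\theta,m(\theta))\,u'(\theta)-H(\theta,C(\theta)).\tag{A.2}
$$

### A.2 Consistent schemes

Take $A=m(\theta)$ and write $Y=e^{L-m(\theta)}$. By Assumption 1, the functions
$$
\varphi_1=\frac1{1+Y},\qquad\varphi_2=\frac{Y}{(1+Y)^2},\qquad\varphi_3=1_{\{Y\ge1\}}
$$
have $\pi_\theta$-integrals tending to $1/2$, $0$ and $1/2$. Moreover,
$$
Z=W\,(\varphi_1,\tilde\pi^N),\qquad U=W\,(\varphi_2,\tilde\pi^N),
$$
and $(\varphi_3,\tilde\pi^N)>0$ implies $U\ge1/4$.

Fix $\eta>0$. By consistency, the event $G=\{1/4\le U\le\eta Z\}$ has probability tending to one for almost every $\theta$. By bounded convergence and Fubini's theorem, there are seed values $\omega_d$ such that
$$
\int_\Theta\mathbb P_\theta(G^c\mid\omega_d)\,\mathrm d\theta\to0.
$$
We condition on these values from now on. The set $\Theta_d=\{\theta:\mathbb P_\theta(G)\ge3/4\}$ satisfies $|\Theta\setminus\Theta_d|\to0$.

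Let $\theta\in\Theta_d$. As $U$ is a sum of independent variables in $[0,1]$, we have $\operatorname{Var}U\le\mathbb EU$. We claim that
$$
\mathbb P\big(G\cap\{U<\mathbb EU/64\}\big)\le1/4.
$$
If $\mathbb EU\le16$, the event is empty. Otherwise, Chebyshev's inequality gives $\mathbb P(U<\mathbb EU/2)\le4/\mathbb EU<1/4$.

Markov's inequality gives $\mathbb P(Z>4\mathbb EZ)\le1/4$. Thus, with positive probability,
$$
\mathbb EU/64\le U\le\eta Z\le4\eta\,\mathbb EZ.
$$
Also, $NF=\mathbb EZ\ge\mathbb EU\ge3/16$. Consequently,
$$
1-\beta\le256\eta\quad\text{and}\quad C\le d^{-1}\log(6N)\qquad\text{on }\Theta_d.
$$

Apply Lemma 2 to (A.2), with $\varepsilon=(1-\beta)u'$. This gives
$$
\sup_{\Theta_d}c\le\frac{\log(6N)}d+\|u'\|_\infty\big(256\eta|\Theta|+|\Theta\setminus\Theta_d|\big).
$$
By continuity of $c$, the left side tends to $\max_\Theta c$. Let $d\to\infty$ and then $\eta\downarrow0$.

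### A.3 Seedless calibrated schemes

It suffices to consider subsequences on which $d^{-1}\log N$ is bounded. Choose $\eta=\eta_d\downarrow0$ so slowly that the event in Definition 2, now denoted $G$, has probability at least $1-\eta$ for all $\theta\in\Theta$ and all large $d$. In particular, $N\ge2$.

We now let the cloud determine the level. The function $F(\theta,\cdot)$ decreases strictly from $1$ to $0$, so $NF(\theta,A)=1$ has a unique solution $A(\theta)$. By (A.1) and the implicit function theorem, it is $C^1$, with
$$
\beta\,A'(\theta)=N\big(f_{A(\theta)}(S-d\psi'(\theta)),\xi_\theta\big).\tag{A.3}
$$
At this level, $\mathbb EZ=1$ and $\mathbb EZ^2\le2$.

On $G$ we have $\max_iY_i\le\eta W$. Since $Z\ge W/(1+\max_iY_i)$, it follows that $\max_iZ_i\le\eta Z$. Let $G'=G\cap\{Z\le1/(2\eta)\}$, so that $\mathbb P(G'^c)\le3\eta$. On $G'$ every $Y_i$ is at most one, and hence $W\le2Z$. Some particle also has log-likelihood at least $m(\theta)-\eta d$. Since $G'$ has positive probability for large $d$,
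$$
A(\theta)\ge m(\theta)-\eta d.\tag{A.4}
$$

Let $Z^+=\sum_iZ_i1_{\{L(\tilde x^{(i)})>m(\theta)+\eta d\}}$. On $G'$ we have $U\le\eta Z^2$ and $Z^+\le\eta W\le2\eta Z$. Both variables are always at most $Z$. The Cauchy–Schwarz inequality on $G'^c$ gives
$$
1-\beta=\mathbb EU\le\delta,\qquad \delta^+:=\mathbb EZ^+\le\delta,\qquad \delta:=2\eta+\sqrt{6\eta}\to0.
$$
Assume that $\delta\le1/2$, and define
$$
\bar C(\theta)=d^{-1}\{\log(2N)+m(\theta)+\eta d-A(\theta)\}.
$$

At a fixed $\theta$, split the integral defining $f_{A(\theta)}$ as $f^-+f^+$, according to whether $L(z)\le m(\theta)+\eta d$ or not. Then
$$
(f^-,\xi_\theta)=\frac{1-\delta^+}{N},\qquad (f^+,\xi_\theta)=\frac{\delta^+}{N}.
$$
The function $e^{A(\theta)-m(\theta)-\eta d}f^-$ takes values in $[0,1]$, and its integral is at least $e^{-d\bar C}$. Hence $\bar C\ge0$, and Lemma 1 gives
$$
N\big(f^-(S-d\psi'(\theta)),\xi_\theta\big)\le d\,H(\theta,\bar C).
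$$
Lemma 1 and (4.1) also give
$$
N\big(f^+(S-d\psi'(\theta)),\xi_\theta\big)\le\delta^+\{\log(N/\delta^+)+d\Delta(\theta)\}=o(d)
$$
uniformly in $\theta$, where the bound is read as zero if $\delta^+=0$.

By (A.3), $A'/d\le(H(\theta,\bar C)+o(1))/(1-\delta)$. On $\{\bar C<c\}$, the term $H(\theta,\bar C)$ is uniformly bounded by (4.1). On that set, therefore,
$$
\bar C'\ge u'-H(\theta,\bar C)-o(1)
$$
uniformly. Lemma 2 and (A.4) yield $c\le\bar C+o(1)\le d^{-1}\log N+o(1)$ on $\Theta$. $\square$

## Appendix B. Proof of Proposition 1

Condition on the seed, and use the notation of Section A.1 with $A=m(\theta)$.

If $\hat p<1$, then some $Y_j\ge1$. In that case $W\ge\max(1,Z)\ge(1+Z-Z_i)/2$ for every $i$. Since $Y_i1_{\{Y_i<1\}}\le4Z_i(1-Z_i)$,
$$
\hat p(1-\hat p)\le8\sum_i\frac{Z_i(1-Z_i)}{1+Z-Z_i}.
$$
Let $\lambda_i=\mathbb E(Z-Z_i)$. Independence and the inequality $t^z\le1-z(1-t)$, valid for $t,z\in[0,1]$, give
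$$
\mathbb E\frac1{1+Z-Z_i}=\int_0^1\mathbb E\,t^{Z-Z_i}\,\mathrm dt\le\int_0^1e^{-\lambda_i(1-t)}\,\mathrm dt\le\frac2{1+\lambda_i}\le\frac2{\mathbb EZ}.
$$
As $Z_i$ is independent of $Z-Z_i$, we obtain
$$
\mathbb E[\hat p(1-\hat p)]\le16\beta.\tag{B.1}
$$
Also, $\hat p<1$ implies $Z\ge1/2$. Therefore
$$
\mathbb E[\hat p(1-\hat p)]\le\tfrac12\mathbb EZ=\tfrac12Ne^{-dC}\le\frac1{2d}\qquad\text{where }C\ge\kappa_d.\tag{B.2}
$$

The function $\min(C,\kappa_d)$ is absolutely continuous and takes values in $[0,\kappa_d]$. Its derivative is $C'1_{\{C<\kappa_d\}}$ almost everywhere. Integrating (A.2) over $\{C<\kappa_d\}$ gives
$$
\int_{\{C<\kappa_d\}}\beta u'\,\mathrm d\theta\le\kappa_d+\int_\Theta H(\theta,\kappa_d)\,\mathrm d\theta.
$$
Combine this with (B.1) and (B.2), and average over the seed. This proves the inequality.

If $\log N=o(d)$, its right side tends to zero by (4.1) and bounded convergence. If also $u'>0$ almost everywhere, then $\mathbb E_\theta[\hat p(1-\hat p)]\to0$ in Lebesgue measure. The test function $\varphi=2\cdot1_{\{L<m(\theta)\}}-1$ has $(\varphi,\pi_\theta)\to0$, whereas
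$$
|(\varphi,\tilde\pi^N)|=|2\hat p-1|\ge1-4\hat p(1-\hat p).
$$
The last assertion follows. $\square$

## Appendix C. Proof of Theorem 2

All our upper bounds use the following truncation argument, a variant of the one in Chatterjee and Diaconis (2018).

**Lemma 3.** *Let the pairs $(\tilde x^{(i)},1_{E_i})$ be independent, where the $E_i$ are events, and write $g_i=g(\tilde x^{(i)})$. Let $\Lambda>0$, let $0<\varepsilon\le1$, and let $\mu$ be a probability measure. Suppose that*

1. *$g_i\le\varepsilon^2\Lambda$ on $E_i$;*
2. *$\sum_i\mathbb E[g_i1_{E_i^c}]\le\varepsilon\Lambda$;*
3. *$\big|\sum_i\mathbb E[g_i\varphi(\tilde x^{(i)})1_{E_i}]-\Lambda\,(\varphi,\mu)\big|\le\varepsilon\Lambda$ whenever $\|\varphi\|_\infty\le1$.*

*Then, for all such $\varphi$,*
$$
\mathbb E\Big|\Lambda^{-1}\sum_ig_i-1\Big|\le4\varepsilon,\qquad\mathbb E|(\varphi,\tilde\pi^N)-(\varphi,\mu)|\le8\varepsilon,\qquad\mathbb E\max_iw^{(i)}\le6\varepsilon.
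$$

*Proof.* By conditions 1 and 3, the variance of $\Lambda^{-1}\sum_ig_i\varphi(\tilde x^{(i)})1_{E_i}$ is at most $2\varepsilon^2$. Hence
$$
\mathbb E\Big|\Lambda^{-1}\sum_ig_i\varphi(\tilde x^{(i)})-(\varphi,\mu)\Big|\le(2+\sqrt2)\varepsilon\le4\varepsilon.
$$
Taking $\varphi=1$ gives the first claim. Replacing the denominator $\Lambda$ by $\sum_ig_i$ changes the estimate, and each individual weight, by at most $|\Lambda^{-1}\sum_ig_i-1|$. Finally, $\mathbb E\max_ig_i/\Lambda\le\varepsilon^2+\varepsilon$. $\square$

In model (5.1), $S=L$, $\psi(\theta)=\log(e^{\theta\ell},\nu)$ and $u(\theta)=\psi'(\theta+1)$. Assumption 1 follows from the central limit theorem. Furthermore,
$$
D(\theta)=\psi'(\theta+1)-\psi(\theta+1)+\psi(\theta),\qquad D'+D=u'-\Delta,\qquad 0\le D\le2\|\ell\|_\infty.
$$
The function $c(\theta)=D(\theta)-e^{-(\theta-\theta_0)}D(\theta_0)$ vanishes at $\theta_0$ and satisfies $c'=u'-\Delta-c$. By (4.1) it satisfies (4.2). Theorem 1 gives the first assertion. Since $D$ is bounded, letting $\theta_0\to-\infty$ gives the second.

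For the BPF, choose $0<\eta<\liminf d^{-1}\log N-D^\star$. Apply Lemma 3 with
$$
\mu=\pi_\theta,\qquad\Lambda=N(g,\xi_\theta),\qquad E_i=\{L(\tilde x^{(i)})\le m(\theta)+\eta d\}.
$$
By (2.2), $g_i/\Lambda\le e^{d(D^\star+\eta)}/N\to0$ on $E_i$. The left sides of conditions 2 and 3 are at most $\Lambda\,\pi_\theta(L>m(\theta)+\eta d)$. By Chebyshev's inequality, $(L-m(\theta))/d\to0$ in $\pi_\theta$-probability, uniformly in $\theta$. Thus Lemma 3 applies with $\varepsilon\to0$ uniformly, and both consistency and calibration follow. $\square$

## Appendix D. Proof of Theorem 3

### D.1 The lower bound

Here $S(x)=\sum_jx_j$ and $\psi(\theta)=\theta^2/2$, so $H(\theta,c)=\sqrt{2c}$. By rotational invariance, $L-m(\theta)$ has under $\pi_\theta$ the law of
$$
-\frac\rho2\Big\{q(\|\zeta\|^2-d)+2q^{3/2}\|\theta\mathbf 1-y\|\,\zeta_1\Big\},\qquad\zeta\sim\mathcal N(0,I_d).\tag{D.1}
$$
After division by $\sqrt d$, this converges to a nondegenerate centred normal law for every $\theta$. Hence Assumption 1 holds on $[-R,0]$.

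To construct $v$, solve
$$
\ddot r+\dot r+ar=0,\qquad r(0)=R,\qquad\dot r(0)=0,
$$
in an auxiliary variable $t\ge0$, and set $v=-\dot r$. Since $k+q=1$ and $kq=a$,
$$
kr-v=kRe^{-qt},\qquad qr-v=qRe^{-kt},\qquad v=aR\int_0^te^{-k(t-t')-qt'}\,\mathrm dt'.\tag{D.2}
$$
Thus $0<v<kr$ for $t>0$, and $r$ decreases strictly from $R$ to $0$.

We may therefore regard $v$ as a function of $\theta=-r$. It is continuous on $[-R,0]$ and vanishes at both ends. Since $\dot\theta=v$ and $\dot v=ar-v$, it satisfies (5.4). We extend it as an odd function, and by zero outside $[-R,R]$.

The function $c=v^2/2$ is $C^1$ on $[-R,0]$, with $c(-R)=0$ and
$$
c'=-a\theta-v=u'-\sqrt{2c}.
$$
At the maximum of $v$ we have $v=ar$. Then (D.2) gives $kr=Re^{-qt}$ and $qr=Re^{-kt}$. If $\rho\ne1$, it follows that $t=(\log\rho)/(k-q)$, so
$$
\max v=qRe^{-qt}=qR\rho^{1/(1-\rho)}.
$$
If $\rho=1$, then $v=Rte^{-t/2}/4$, whose maximum is $R/(2e)$. In both cases $\max c=\kappa^\star$, and Theorem 1 proves (a).

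### D.2 The upper bound

Fix $\eta>0$ with $2\eta<k_0$ and $3\eta<\liminf d^{-1}\log N-\kappa^\star$. Until the last step, all limits are uniform in $|\theta|\le R$.

*The tilted law.* Let $J=\mathbb E_\theta e^{d\bar u(s)}$, where $s\sim\mathcal N(\theta,1/d)$ is the coordinate average of $x\sim\xi_\theta$. Let $\mathbb P^*$ be the law of the pair $(x,z)$ in Algorithm 2, reweighted by $e^{d\bar u(s)}/J$. Let $\mu_\theta$ be the law of $z$ under $\mathbb P^*$.

Equation (5.4) gives $\bar u'(s)=s-T(s)$. Hence the derivative of $\bar u(s)-(s-\theta)^2/2$ is $\theta-T(s)$, and
$$
\bar u(s)-\tfrac12(s-\theta)^2=u(\theta)-c(\theta)-I_\theta(s),\qquad I_\theta(s)=\int_{s_\theta}^s\{T(s')-T(s_\theta)\}\,\mathrm ds'.
$$
Under $\mathbb P^*$, the density of $s$ is proportional to $e^{-dI_\theta(s)}$. As $T$ is $1/q$-Lipschitz, $I_\theta(s)\le(s-s_\theta)^2/(2q)$. Thus $\int e^{-dI_\theta}\ge\sqrt{2\pi q/d}$, and
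$$
J\ge\sqrt q\,e^{d(u(\theta)-c(\theta))}.\tag{D.3}
$$

The function $T$ is continuous and strictly increasing. So for each $\delta>0$ there is $\iota>0$, independent of $\theta\in[-R,R]$, such that $I_\theta(s)\ge\iota|s-s_\theta|$ whenever $|s-s_\theta|\ge\delta$. It follows that $s\to s_\theta$ and $\bar z\to q\theta$ in $\mathbb P^*$-probability.

The tilt does not change the law of $\Pi x$. Therefore, in $\mathbb P^*$-probability,
$$
\frac{\|x-y\|^2}{d}\to s_\theta^2+1+B,\qquad\frac{\|z-y\|^2}{d}\to q^2\theta^2+q+q^2B.\tag{D.4}
$$
The second limit says that $(L(z)-m(\theta))/d\to0$. By (5.4), $|s_\theta|\ge q|\theta|$, so the first limit exceeds the second by at least $k$. Hence the event
$$
\mathcal E=\{g(z)\ge g(x),\ \ |L(z)-m(\theta)|\le\eta d,\ \ \bar u(s)\le u(\theta)+\eta\}
$$
satisfies $\mathbb P^*(\mathcal E)\to1$.

*The weighted particles.* Let $E_i$ be the event that the proposal for particle $i$ is accepted and its pair $(x,z)$ lies in $\mathcal E$. By (D.3),
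$$
\Lambda:=NJe^{m(0)-2\eta d}\ge\sqrt q\,Ne^{m(\theta)-dc(\theta)-2\eta d}.
$$
On $\mathcal E$, the ratio in step 3 of Algorithm 2 is at most one. Its denominator cancels the weight, so
$$
\sum_i\mathbb E[g_i\varphi(\tilde x^{(i)})1_{E_i}]=\Lambda\,\mathbb E^*[\varphi(z)1_{\mathcal E}].
$$
Proposals accepted outside $\mathcal E$ have expected total weight at most $\Lambda\,\mathbb P^*(\mathcal E^c)$. Since $c(\theta)\le k^2\theta^2/2$, equations (2.2) and (5.3) show that the unmoved particles have expected total weight at most
$$
N(g,\xi_\theta)\le Ne^{m(\theta)-dc(\theta)-dk_0}\le\Lambda q^{-1/2}e^{-d(k_0-2\eta)}.
$$
On $E_i$ we also have $g_i/\Lambda\le q^{-1/2}e^{d(\kappa^\star+3\eta)}/N\to0$.

Thus Lemma 3 applies with $\mu=\mu_\theta$ and $\varepsilon\to0$. Together with (D.4), this proves calibration.

*Identification of the limit.* Fix $0<|\theta|<R$. It remains to show that $\mu_\theta-\pi_\theta\to0$ in total variation. Under both laws, $\Pi z$ is independent of the coordinate average $\bar z$ and has the same distribution. Under $\pi_\theta$, we have $\sqrt d(\bar z-q\theta)\sim\mathcal N(0,q)$.

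Near $s_\theta$, the function $T$ is $C^1$. Put $\gamma=T'(s_\theta)\in(0,1/q)$. The convex functions $w\mapsto dI_\theta(s_\theta+w/\sqrt d)$ vanish at zero and converge pointwise to $\gamma w^2/2$. For large $d$ they therefore exceed $\gamma|w|/4$ on $|w|\ge1$. Dominated convergence gives $\sqrt d(s-s_\theta)\Rightarrow\mathcal N(0,1/\gamma)$ under $\mathbb P^*$. Consequently,
$$
q\sqrt d\,(T(s)-\theta)\Rightarrow\mathcal N(0,q^2\gamma),\qquad\sigma^2(s)\to q-q^2\gamma>0\ \text{ in probability}.
$$

Given $s$, the variable $\sqrt d(\bar z-q\theta)$ is normal, with these two quantities as its mean and variance. By Fatou's lemma for weak convergence, the pointwise lower limit of its density is at least the density of
$$
\mathcal N(0,q^2\gamma)*\mathcal N(0,q-q^2\gamma)=\mathcal N(0,q).
$$
All these densities integrate to one, so Scheffé's argument gives convergence in total variation. Hence $e_d(\theta)\to0$. $\square$

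## Appendix E. Proof of Theorem 4

*(a)* Let $V>0$ be the limiting variance of (D.1) after division by $\sqrt d$. Suppose that $\log N\le\lambda\sqrt{Vd}$ along a subsequence, for some $\lambda>0$. Put $h=\lambda\sqrt{Vd}$ and
$$
A_-=\{L<m(\theta)-h\},\qquad A_+=\{L>m(\theta)+h\}.
$$
Both sets have posterior probability tending to $\Phi(-\lambda)$. For every configuration of particles, either $\tilde\pi^N(A_+)=0$, or $\tilde\pi^N(A_-)\le Ne^{-2h}\le e^{-h}$. Hence, uniformly over configurations,
$$
|\tilde\pi^N(A_-)-\pi_\theta(A_-)|+|\tilde\pi^N(A_+)-\pi_\theta(A_+)|\ge\Phi(-\lambda)-o(1).
$$
The test functions $2\cdot1_{A_\pm}-1$ give $e_d(\theta)\ge\Phi(-\lambda)-o(1)$ along the subsequence, which contradicts $e_d(\theta)\to0$.

*(b)* Let $M=\lfloor\sqrt N\rfloor$ and $h=(\log N)/8$. Let $\hat\theta$ be the average of all coordinates of the last $N-M$ particles. It is independent of the first $M$ particles, and
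$$
\sqrt d(\hat\theta-\theta)\sim\mathcal N\big(0,1/(N-M)\big).\tag{E.1}
$$
For each of the first $M$ particles, at position $x$, draw $z\sim\pi_{\hat\theta}$. If $g(z)\ge g(x)$, move to $z$ with probability $\min\{1,e^{m(\hat\theta)-h}/g(z)\}$. In all other cases stay at $x$.

Condition on a value of $\hat\theta$ with $|\hat\theta-\theta|\le d^{-1/2}$. By (E.1), this restriction holds with probability tending to one, and the estimates below are uniform over such values. In particular, $m(\hat\theta)-m(\theta)=O(\sqrt d)$.

The event
$$
\mathcal E=\{g(z)\ge g(x),\ \ |L(z)-m(\hat\theta)|\le h\}
$$
has probability tending to one under $\xi_\theta\otimes\pi_{\hat\theta}$. The first condition follows as in (D.4), with $\theta$ in place of $s_\theta$. The second follows from (D.1) and $h/\sqrt d\to\infty$.

Apply Lemma 3 to the first $M$ particles, with $\mu=\pi_{\hat\theta}$ and $\Lambda=Me^{m(\hat\theta)-h}$. Let $E_i$ denote acceptance of a pair in $\mathcal E$. On $E_i$ we have $g_i/\Lambda\le N^{1/4}/M\to0$. As in Section D.2, cancellation of the weight verifies condition 3 and shows that proposals accepted outside $\mathcal E$ have expected total weight $o(\Lambda)$.

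By (2.2), (5.3) and $\log N=o(d)$,
$$
N(g,\xi_\theta)\le Ne^{m(\theta)-dk_0}=o(\Lambda).
$$
This bounds the expected weight of the unmoved particles among the first $M$, and completes condition 2. The lemma shows that the first $M$ particles have total weight $(1+o(1))\Lambda$ in probability and approximate $\pi_{\hat\theta}$ with vanishing error. By the same display and an unconditional application of Markov's inequality, the last $N-M$ particles have total weight $o(\Lambda)$ in probability.

Finally, the total variation distance between $\pi_{\hat\theta}$ and $\pi_\theta$ is $O(\sqrt d\,|\hat\theta-\theta|)$, which tends to zero in mean by (E.1). Hence $e_d(\theta)\to0$. $\square$
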